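# THE MINIMUM SPANNING TREE PROBLEM WITH CONFLICT CONSTRAINTS: A TRICHOTOMY FOR MINOR-CLOSED GRAPH CLASSES AND HEREDITARY CONFLICT CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the minimum spanning tree problem with conflict constraints (MSTC) when the underlying graph comes from a minor-closed class of multigraphs and the conflict graph comes from a hereditary class. Every such pair of classes falls into one of three cases, separated by explicit obstructions. In the first, MSTC is polynomially solvable. In the second, feasibility is polynomially decidable and, for nonnegative costs, MSTC has a 2-approximation algorithm but is at least as hard to approximate as vertex cover. In the third, feasibility is NP-complete. Unless P = NP, this extends the results of Zhang, Kabadi and Punnen on cacti and on disjoint conflict cliques as far as is possible for such classes. The main ingredient is an algorithm that tests feasibility and, for nonnegative costs, gives a 2-approximation under arbitrary conflicts. It runs in $m^{O(k+1)}$ time on $m$-edge graphs in which no minor with more than $k+1$ nodes has three edge-disjoint spanning trees. Cacti are the case $k=0$. The classification also holds for minor-closed classes of matroids represented over a fixed finite field.

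*Key words and phrases.* Minimum spanning tree, conflict graphs, matroid minors, 2-SAT, approximation algorithms.

## 1. Introduction

A minimum spanning tree can be found greedily, but even simple side constraints can make the problem intractable. One example is the *minimum spanning tree problem with conflict constraints* (MSTC) of Darmann, Pferschy, Schauer and Woeginger [4], in which certain pairs of edges may not be used together.

An instance consists of a connected graph $G=(V,E)$ with $m$ edges, a cost $c_e$ for each $e\in E$, and a set $S$ of pairs of edges. The *conflict graph* $\hat G$ has node set $E$ and edge set $S$. A subset of $E$ is *conflict free* if it is stable in $\hat G$. MSTC asks for a cheapest conflict free spanning tree. The *feasibility problem* asks whether any conflict free spanning tree exists.

Darmann et al. [4] solved MSTC in polynomial time when $\hat G$ is a matching. They proved it NP-hard when $\hat G$ is a disjoint union of copies of the three-node path $P_3$. Zhang, Kabadi and Punnen [18] found tractable cases on both sides of the input. If $G$ is a cactus, feasibility reduces to 2-SAT, although optimization stays NP-hard. If $\hat G$ is a disjoint union of cliques, or becomes one after deleting a fixed number of nodes, MSTC reduces to matroid intersection. Later, Barros et al. [1] proved hardness for bipartite subcubic $G$, and gave an algorithm parameterized by the deletion distance of $\hat G$ to a tractable hereditary class. Viana et al. [17] extended the matroid intersection approach to more general local constraints. Fomin et al. [6] studied stable independent sets of matroids, parameterized by their size.

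In this paper we determine how far the two tractable cases of [18] extend. Let $\pi(\hat G)$ be the largest $k$ such that $kP_3$, the disjoint union of $k$ copies of $P_3$, is an induced subgraph of $\hat G$. For $p\in\{2,3\}$, let $\tau_p(G)$ be the largest $k$ such that some minor of $G$ with $k+1$ nodes has $p$ edge-disjoint spanning trees. Then $\pi(\hat G)=0$ exactly for disjoint unions of cliques, and $\tau_3(G)=0$ exactly for cacti. Our main result, Theorem 9, gives the following classification for every minor-closed class of graphs $G$ and every hereditary class of conflict graphs $\hat G$.

| Condition on the classes | Feasibility | Optimization |
|---|---|---|
| $\pi$ or $\tau_2$ bounded | polynomial | polynomial |
| $\pi,\tau_2$ unbounded, $\tau_3$ bounded | polynomial | 2-approximable for $c\ge0$; as hard to approximate as vertex cover |
| $\pi,\tau_3$ unbounded | NP-complete | NP-hard to find any solution |

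The first row combines a covering lemma of Lozin and Mosca [10, 11] with the matroid intersection argument of [18], and the hardness proofs use standard encodings of satisfiability. The principal new step is the algorithm for bounded $\tau_3$, together with the proof that this condition marks the boundary. The algorithm reduces the problem to 2-SAT with the additional requirement that one of a set of low-degree polynomials does not vanish.

Section 2 treats the exactly solvable cases and Section 3 develops the algorithm for bounded $\tau_3$. Section 4 contains the hardness results and the classification, and Section 5 lists open questions.

The graph $G$ and its minors may have loops and parallel edges, while conflict graphs are simple. Simple underlying graphs are treated in Corollary 10. A class is *hereditary* if it is closed under induced subgraphs. Running times omit a factor polynomial in the input length.

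## 2. Polynomially solvable cases

It is convenient to work with matroids, for which we follow Oxley [14]. Replacing the spanning trees of $G$ by the bases of a matroid $M$ on $E$ gives the *matroid version* of MSTC. Let $\tau_p(M)$ be the largest rank of a minor of $M$ that has $p$ pairwise disjoint bases. For the cycle matroid of $G$ this equals $\tau_p(G)$, and always $\tau_3\le\tau_2$.

We first restrict the conflict graph. The following lemma is due to Lozin and Mosca [11] for $k=1$ and to Lozin [10] in general. A full proof is given by Galby et al. [8, Lemma 8].

**Lemma 1.** *Fix $k\geq 0$. Given a graph $\hat G$ with $m$ nodes and $\pi(\hat G)\le k$, one can compute in $m^{O(k+1)}$ time a family of node sets such that each member induces a disjoint union of cliques and each stable set is contained in some member.*

**Theorem 2.** *If $\pi(\hat G)\le k$, then MSTC can be solved in $m^{O(k+1)}$ time. The same holds for its matroid version, given an independence oracle.*

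*Proof.* Let $Q$ be a member of the family in Lemma 1. The conflict free subsets of $Q$ form a partition matroid. As in [18], weighted matroid intersection [7] finds a cheapest conflict free basis of $M$ inside $Q$, or shows that there is none. Every conflict free basis lies in some member, so the best of these solutions is optimal. □

If deleting $k$ nodes from $\hat G$ leaves disjoint cliques, then $\pi(\hat G)\le k$. Thus Theorem 2 covers the polynomial cases of [18, Theorems 5 and 6]. It also covers complete multipartite conflict graphs, which have $\pi\le1$ but can be arbitrarily far from disjoint cliques.

The second exactly solvable case is elementary.

**Lemma 3.** *If $\tau_2(M)\le k$, then all bases of $M$ can be listed in $m^{O(k+1)}$ time. Hence MSTC can be solved in that time for every conflict graph.*

*Proof.* For bases $B$ and $B'$, the sets $B\setminus B'$ and $B'\setminus B$ are disjoint bases of $M/(B\cap B')$. So every basis arises from one fixed basis by exchanging at most $k$ elements. □

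## 3. Feasibility testing and an approximation algorithm

We now allow arbitrary conflicts and bound $\tau_3$. A graph with at least two nodes and three edge-disjoint spanning trees can be contracted to two nodes joined by at least three edges. Hence $\tau_3(G)=0$ if and only if $G$ contains no subdivision of a triple edge, that is, $G$ is a cactus.

Graphs with small $\tau_3$ need not be close to cacti under edge deletion. For instance, $q-2$ edges must be deleted from $K_{2,q}$ to obtain a cactus. Yet $\tau_3(K_{2,q})\le1$, since each of its minors has at most two nodes of degree greater than two. We show that closeness does hold when it is measured by matrix rank.

Let $M$ be given by a matrix over a field $\mathbb F$ that is finite or equal to $\mathbb Q$. For MSTC we take the incidence matrix of $G$ over $GF(2)$. By row operations, bring the matrix to the form $[\,I\mid A\,]$. The rows of $A$ are indexed by a basis $B$, and its columns by $N=E\setminus B$.

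**Lemma 4.** *If $\tau_3(M)\le k$, one can compute in polynomial time a matrix $A_0$ with at most one nonzero entry in each row such that $\operatorname{rank}(A-A_0)\le 3k$.*

*Proof.* Call $(R,C_1,C_2)$ a *double pivot* if $R\subseteq B$, the sets $C_1,C_2\subseteq N$ are disjoint, and $A[R,C_1]$ and $A[R,C_2]$ are square and nonsingular. In that case $R,C_1,C_2$ are disjoint bases of $M/(B\setminus R)$, so $|R|\le k$.

Start with three empty sets. As long as possible, add one element to each set so that the triple remains a double pivot. Let $(R,C_1,C_2)$ be the final triple, let $C=C_1\cup C_2$, and let $\mathcal R$ be the row space of $A[R,N]$.

Fix $i\in B\setminus R$. For $h=1,2$, let $a^h$ be the unique vector in $A[i,N]+\mathcal R$ that vanishes on $C_h$. For $j\notin C_h$, the matrix $A[R+i,C_h+j]$ is nonsingular exactly when $a^h_j\ne0$. Suppose both $a^1$ and $a^2$ had at least two nonzero entries outside $C$. We could then choose distinct $j_1,j_2\notin C$ with $a^1_{j_1}\neq0$ and $a^2_{j_2}\ne0$, and enlarge the double pivot.

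So one of the two vectors has at most one nonzero entry outside $C$. Set its entries on $C$ to zero and use the result as row $i$ of $A_0$. Let the rows of $A_0$ indexed by $R$ be zero. Every row of $A-A_0$ then lies in the sum of $\mathcal R$ and the span of the unit vectors indexed by $C$. This space has dimension at most $3|R|\le3k$. □

The matrix $A_0$ will lead to a 2-SAT formula, and the difference $A-A_0$ to polynomials of low degree. Deciding whether a polynomial of bounded degree vanishes on all solutions of a 2-SAT formula is known to be tractable; see Mastrolilli [12], and [2] for 2-SAT with modular constraints. We need a version that also controls costs, and we prove it directly. It uses the partial enumeration technique familiar from knapsack approximation [15] and the following theorem of Gusfield and Pitt [9]: for a satisfiable 2-CNF formula with nonnegative costs on its variables, one can find in polynomial time a solution whose true variables cost at most twice the minimum.

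Let $\Phi$ be a 2-CNF formula in $m$ variables $x_e$ with costs $c_e\ge0$. A unit clause is written as $a\vee a$. The *implication digraph* has the literals as nodes, and arcs $\bar a\to b$ and $\bar b\to a$ for each clause $a\vee b$. A set of literals is *closed* if no arc leaves it, and *consistent* if it contains no complementary pair. Let $\operatorname{cl}(\Lambda)$ be the set of literals reachable from $\Lambda$, including $\Lambda$ itself.

We identify an assignment with its set of true literals, so solutions of $\Phi$ are closed sets. The literal $x_e$ costs $c_e$, negative literals cost zero, and $c(K)$ is the total cost of a set $K$ of literals.

For a solution $z$ and a closed consistent set $K$, let $z[K]$ be obtained from $z$ by making all literals of $K$ true. This is again a solution. Indeed, consider a clause $a\vee b$. If $\bar a\in K$ then $b\in K$, and if $\bar b\in K$ then $a\in K$. Otherwise a literal of the clause that is true in $z$ remains true.

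**Algorithm 1: Candidates$(\Phi,c,d)$**

1. For each set $\Gamma$ of at most $d$ literals such that $\Phi\wedge\Gamma$ is satisfiable, perform steps 2 and 3.
2. Temporarily set the costs of the literals in $\operatorname{cl}(\Gamma)$ to zero. Compute a 2-approximate solution $z_\Gamma$ of $\Phi\wedge\Gamma$ by [9].
3. For each set $\Lambda$ of at most $d$ literals such that $\operatorname{cl}(\Lambda)$ is consistent, output $z_\Gamma[\operatorname{cl}(\Lambda)]$.

The algorithm outputs at most $(2m+1)^{2d}$ solutions and runs in $m^{O(d)}$ time.

**Lemma 5.** *Let $d\ge1$, and let $\mathcal P$ be a set of polynomials of degree at most $d$ over a field, in the variables of $\Phi$. Call a solution $z$ of $\Phi$ good if $P(z)\ne0$ for some $P\in\mathcal P$. If $z^*$ is a good solution, then Algorithm 1 outputs a good solution of cost at most $2c(z^*)$.*

*Proof.* We first show that for every solution $z$ there is a set $\Lambda\subseteq z^*$ with $|\Lambda|\le d$ such that $z[\operatorname{cl}(\Lambda)]$ is good.

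Choose an inclusion-minimal closed set $K\subseteq z^*$ such that $z[K]$ is good. One exists because $z[z^*]=z^*$. Let $K_1,\dots,K_s$ be the source strong components of the subdigraph induced by $K$. For $u\in\{0,1\}^s$, put
$$K(u)=K\setminus\bigcup_{j:\,u_j=1}K_j .$$
Each $K(u)$ is closed. By minimality, $z[K(u)]$ is good only for $u=0$.

Since $K$ is consistent, each variable occurs in at most one $K_j$. Thus each coordinate of the 0-1 vector $z[K(u)]$ is a constant, or $u_j$, or $1-u_j$ for some $j$. Choose $P\in\mathcal P$ with $P(z[K])\neq0$. Then $g(u)=P(z[K(u)])$ is a polynomial in $u$ of degree at most $d$, and
$$\sum_{u\in\{0,1\}^s}(-1)^{u_1+\dots+u_s}\,g(u)=g(0)\ne0 .$$
If $s>d$, every monomial of $g$ misses some variable, so this alternating sum is zero. Hence $s\le d$. Taking one literal from each $K_j$ gives a set $\Lambda$ with $\operatorname{cl}(\Lambda)=K$, as required.

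We now bound the cost. Choose $\ell_1,\dots,\ell_d\in z^*$ successively, with repetitions allowed, so that each $\ell_i$ maximizes
$$\Delta_i=c\bigl(\operatorname{cl}(\ell_i)\setminus\operatorname{cl}(\{\ell_1,\dots,\ell_{i-1}\})\bigr).$$
Put $\Gamma=\{\ell_1,\dots,\ell_d\}$ and $\gamma=c(\operatorname{cl}(\Gamma))=\sum_i\Delta_i$. For any $\ell\in z^*$, the cost of $\operatorname{cl}(\ell)\setminus\operatorname{cl}(\Gamma)$ is at most each $\Delta_i$. Therefore
$$c\bigl(\operatorname{cl}(\ell)\setminus\operatorname{cl}(\Gamma)\bigr)\le\gamma/d. \tag{1}$$
Both $z^*$ and $z_\Gamma$ solve $\Phi\wedge\Gamma$ and contain $\operatorname{cl}(\Gamma)$, so step 2 gives
$$c(z_\Gamma)\le\gamma+2\bigl(c(z^*)-\gamma\bigr). \tag{2}$$
Apply the first part of the proof with $z=z_\Gamma$. The resulting good solution $z_\Gamma[\operatorname{cl}(\Lambda)]$ is output by the algorithm. By (1) and (2), its cost is at most $c(z_\Gamma)+d\cdot\gamma/d\le2c(z^*)$. □

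We can now extend the cactus algorithm of [18, Theorem 3].

**Theorem 6.** *Let $M$ be given by a matrix over a finite field or over $\mathbb Q$, let $\tau_3(M)\le k$, and let $\hat G$ be arbitrary. In $m^{O(k+1)}$ time one can decide whether a conflict free basis exists. If one exists and the costs are nonnegative, one can find in the same time a conflict free basis of at most twice the optimal cost. In particular, this applies to MSTC when $\tau_3(G)\le k$.*

*Proof.* For the feasibility problem we set all costs to zero, so assume $c\ge0$. The matrix $D=[\,-A^{\mathsf T}\mid I\,]$, with rows $N$ and columns $E$, represents the dual of $M$. Thus $X\subseteq E$ spans $M$ if and only if the columns of $D$ indexed by $Y=E\setminus X$ are linearly independent.

Put $t=3k$ and $D_0=[\,-A_0^{\mathsf T}\mid I\,]$, with $A_0$ from Lemma 4. Each column of $D_0$ has at most one nonzero entry, and
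$$D=D_0+UW,\qquad U\in\mathbb F^{N\times t},\quad W\in\mathbb F^{t\times E}.$$
For $i\in N$, let $E_i$ be the set of columns of $D_0$ with a nonzero entry in row $i$. For $e\in E_i$, call that entry $a_e$. Let $E^0$ be the set of zero columns of $D_0$.

For each $Z\subseteq E$ with $|Z|\le t$, let $\Phi_Z$ have the clauses
$$\begin{array}{ll}
\bar x_e\vee\bar x_f&\text{for }\{e,f\}\in S,\\
\bar x_e&\text{for }e\in Z,\\
x_e&\text{for }e\in E^0\setminus Z,\\
x_e\vee x_f&\text{for distinct }e,f\in E_i\setminus Z,\ i\in N.
\end{array}$$
For a solution $x$, write $X=\{e:x_e=1\}$ and $Y=E\setminus X$. The clauses say that $X$ is conflict free, that $Z\subseteq Y$, and that the columns of $D_0$ indexed by $Y\setminus Z$ are independent.

The incidence vector of every conflict free basis $T$ solves some $\Phi_Z$. Indeed, for $Y=E\setminus T$ the column submatrix $D_Y$ has rank $|Y|$. So $(D_0)_Y$ has rank at least $|Y|-t$, and removing a suitable set $Z$ of at most $t$ columns leaves it with independent columns.

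Fix $Z$. We show that, on the solutions of $\Phi_Z$, the condition that $X$ spans $M$ has the form required by Lemma 5. Introduce unknowns $w=(\nu,\mu)\in\mathbb F^Z\times\mathbb F^t$ and the linear forms
$$g_i(w)=\sum_{e\in Z\cap E_i}a_e\nu_e+(U\mu)_i\qquad(i\in N).$$
Write $y_e=1-x_e$, and let $W_e$ be column $e$ of $W$. Consider the homogeneous linear system in $w$
$$\Bigl(1-\sum_{e\in E_i\setminus Z}y_e\Bigr)g_i(w)=0\qquad(i\in N), \tag{3}$$
$$\mu=\sum_{e\in Z}\nu_eW_e-\sum_{i\in N}\ \sum_{e\in E_i\setminus Z}y_e\,a_e^{-1}g_i(w)\,W_e. \tag{4}$$

Let $x$ solve $\Phi_Z$, and suppose $\lambda\in\mathbb F^Y$ satisfies $D_Y\lambda=0$. Put $\nu=\lambda|_Z$ and $\mu=W_Y\lambda$. If $Y\setminus Z$ misses $E_i$, then row $i$ of $D_Y\lambda=0$ says $g_i(w)=0$. Otherwise $Y\setminus Z$ contains exactly one $e\in E_i$, and row $i$ says
$$\lambda_e=-a_e^{-1}g_i(w). \tag{5}$$
Since $Y\setminus Z$ avoids $E^0$, it follows that $w$ satisfies (3) and (4), and that $w$ determines $\lambda$.

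Conversely, let $w$ satisfy (3) and (4). Define $\lambda$ by $\lambda|_Z=\nu$ and (5). Then (4) says $\mu=W_Y\lambda$, and (3) and (5) give $D_Y\lambda=0$. Hence the kernel of $D_Y$ is isomorphic to the solution space of (3)–(4).

The coefficient matrix of (3)–(4) has $|Z|+t\le2t$ columns, and its entries are affine functions of $x$. Therefore $X$ spans $M$ if and only if one of its minors of order $|Z|+t$ is nonzero at $x$. These minors are polynomials in $x$ of degree at most $2t$. When $t=0$, the only such minor is the empty determinant $1$.

Run Algorithm 1 on every $\Phi_Z$ with $d=\max\{1,2t\}$, and test each output $X$ for spanning $M$. The polynomials themselves need not be computed. All outputs are conflict free, so if no conflict free basis exists then no output spans $M$. Otherwise, apply Lemma 5 to an optimal basis and a formula $\Phi_Z$ that it solves. Some spanning output has at most twice the optimal cost. Any basis inside the cheapest spanning output is conflict free and costs no more.

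There are at most $(m+1)^t$ choices of $Z$, which gives the stated running time. □

## 4. Complexity and classification

To show that the preceding conditions are necessary, we identify the minors forced by a large value of $\tau_p$. Let $kU_{1,p}$ be the direct sum of $k$ parallel classes of size $p$. A *$p$-fold tree* is a tree in which every edge has been replaced by a *bundle* of $p$ parallel edges. If it has $k$ bundles, its cycle matroid is $kU_{1,p}$.

The next proof begins with a standard Ramsey argument for matrices, of the kind used by Ding et al. [5].

**Lemma 7.** *For every finite field $\mathbb F$ and every $k\ge1$ there is an integer $\varphi(k)\geq k$ with the following property. Let $M$ be an $\mathbb F$-representable matroid with disjoint bases $B_1,B_2$ of size at least $\varphi(k)$. Then there is a set $K\subseteq B_1\cup B_2$ such that $M/K$ has a basis consisting of $k$ elements of $B_1$, each parallel to an element of $B_2\setminus K$.*

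*Proof.* Choose coordinates in which $B_1$ consists of the unit vectors, and let $A$ be the matrix with columns $B_2$. Its columns are distinct. Let $J_1$ be the set of all columns.

While $|J_l|\ge2$, choose a row $i_l$ that is not constant on $J_l$. Let $\alpha_l$ be a most frequent value of this row on $J_l$, and let $J_{l+1}\subseteq J_l$ consist of the columns with that value. Choose $j_l\in J_l\setminus J_{l+1}$ and put $\delta_l=A[i_l,j_l]$, so that $\delta_l\ne\alpha_l$. The chosen rows are distinct, and so are the chosen columns. Since $|J_{l+1}|\ge|J_l|/|\mathbb F|$, the sequence is as long as we wish when $\varphi(k)$ is large.

Colour each pair $l<l'$ by $(\alpha_l,\delta_l,A[i_{l'},j_l])$, and put $s=3k+1$. By Ramsey's theorem there is a monochromatic subsequence of length $s+1$. Drop its last term, and contract the elements of $B_1$ that correspond to rows outside the remaining subsequence. We obtain, in $\mathbb F^s$, unit vectors $e_1,\dots,e_s$ from $B_1$ and vectors
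$$b_l=\alpha\sum_{i<l}e_i+\delta e_l+\beta\sum_{i>l}e_i\qquad(1\le l\le s)$$
from $B_2$, where $\delta\ne\alpha$.

Suppose $\alpha=\beta$. Contract $e_1$ and $b_1$, whose span is that of $e_1$ and $\alpha\sum_ie_i$. Modulo this span, $b_l=(\delta-\alpha)e_l$. The vectors $e_3,\dots,e_s$ remain independent, as is seen from coordinate 2. This gives $s-2\ge k$ parallel pairs.

Suppose $\alpha\ne\beta$. Let $L=\{2,5,\dots,3k-1\}$, and contract $b_l$ and $e_{l+1}$ for every $l\in L$. Since
$$b_{l+1}-b_l=(\alpha-\delta)e_l+(\delta-\beta)e_{l+1},$$
the vector $b_{l+1}$ becomes a nonzero multiple of $e_l$. Moreover, the $3k$ vectors $b_l,e_l,e_{l+1}$ with $l\in L$ are independent. To see this, note that coordinate $l-1$ minus coordinate $l+2$ equals $\alpha-\beta$ on $b_l$ and vanishes on all the other listed vectors. So the $k$ vectors $e_l$, $l\in L$, remain independent after the contraction.

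In either case we have $k$ independent elements of $B_1$ with parallel mates in $B_2$. Extend them to a basis of the contracted matroid using elements of $B_1$, and contract the added elements. □

**Corollary 8.** *Let $p\in\{2,3\}$. On a minor-closed class of matroids representable over a fixed finite field, $\tau_p$ is unbounded if and only if the class contains $kU_{1,p}$ for every $k$. On a minor-closed class of graphs, $\tau_p$ is unbounded if and only if the class contains all $p$-fold stars or all $p$-fold paths.*

*Proof.* The listed matroids and graphs have unbounded $\tau_p$. For the converse, the case $p=2$ for matroids is Lemma 7.

For $p=3$, take a minor with disjoint bases $B_1,B_2,B_3$ of size at least $\varphi(\varphi(k))$. Apply Lemma 7 to $B_1$ and $B_2$. After contraction we have a basis $B_1'\subseteq B_1$ of size $\varphi(k)$ whose elements have parallel mates in $B_2$. No element of $B_3$ has been contracted, so $B_3$ still spans and contains a basis $B_3'$. Now apply Lemma 7 to $B_1'$ and $B_3'$. Each of the $k$ resulting basis elements is parallel to an element of $B_3'$ and to its earlier mate in $B_2$. Deleting all other elements leaves $kU_{1,3}$.

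For graphs, apply this argument over $GF(2)$ to a connected minor with $p$ edge-disjoint spanning trees. The final minor is connected, since the retained edges include a basis, so it is a $p$-fold tree with $k$ bundles. A large tree has a node of large degree or a long path. Hence the class contains arbitrarily large $p$-fold stars or arbitrarily long $p$-fold paths, and therefore all of one kind. □

We are ready to prove the main result.

**Theorem 9.** *Let $\mathcal G$ be a minor-closed class of graphs, with parallel edges allowed, and let $\mathcal H$ be a hereditary class of graphs. Consider MSTC with $G\in\mathcal G$ and $\hat G\in\mathcal H$.*

*(a) If $\pi$ is bounded on $\mathcal H$, or $\tau_2$ is bounded on $\mathcal G$, then MSTC is polynomially solvable.*

*(b) If $\pi$ and $\tau_2$ are unbounded and $\tau_3$ is bounded, then feasibility is polynomially decidable, and MSTC with nonnegative costs has a polynomial time 2-approximation algorithm. However, MSTC is NP-hard, and any polynomial time $\rho$-approximation algorithm for it, even for costs in $\{0,1\}$, yields one for minimum vertex cover.*

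*(c) If $\pi$ and $\tau_3$ are unbounded, then feasibility is NP-complete.*

*The same statements hold for the matroid version on any minor-closed class of matroids given by matrices over a fixed finite field.*

*Proof.* Part (a) follows from Theorem 2 and Lemma 3, and the algorithms in (b) from Theorem 6. Feasibility is clearly in NP.

For the hardness statements, suppose that $\pi$ and $\tau_p$ are unbounded. Let $\Psi$ be a CNF formula whose clauses have between one and $p$ literals, and in which each variable occurs at most three times. By Corollary 8, we may fix one of the two families, $p$-fold stars or $p$-fold paths, that lies in $\mathcal G$. Take its member with one bundle for each clause. Delete surplus edges so that each bundle has one edge for each literal occurrence in its clause. In the matroid case, use the corresponding direct sum of parallel classes, represented by repeated unit vectors.

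Let two edges conflict when they represent complementary literals. Every component of $\hat G$ is then a node, an edge or a $P_3$. So $\hat G$ is an induced subgraph of $mP_3$ and belongs to $\mathcal H$. A conflict free spanning tree is precisely a consistent choice of one literal from each clause.

For $p=3$, satisfiability of such formulas is NP-complete [16]. This proves (c).

For $p=2$, let $H$ be an instance of vertex cover without isolated nodes. For each node $v$, introduce variables $v_0,\dots,v_{\deg(v)}$ and clauses
$$v_{i-1}\vee\bar v_i\qquad(1\le i\le\deg(v)).$$
If $uv$ is the $i$th edge at $u$ and the $j$th edge at $v$, add the clause $u_i\vee v_j$. Each variable occurs at most three times, and each $v_0$ occurs once. Give cost 1 to the occurrences of the variables $v_0$, and cost 0 to all other occurrences.

Suppose a conflict free tree selects $u_i$ from the clause of an edge of $H$. It cannot select $\bar u_i$, so it selects $u_{i-1}$ from $u_{i-1}\vee\bar u_i$. Continuing in this way, it selects $u_0$. Thus the nodes $v$ for which $v_0$ is selected form a vertex cover, whose size is the cost of the tree.

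Conversely, given a vertex cover $C$, make all variables of $v$ true if $v\in C$ and false otherwise. This satisfies every clause. Selecting a true literal from each clause gives a conflict free tree of cost at most $|C|$. The two optimal values are therefore equal, and approximate solutions transfer without loss. This proves (b). □

Vertex cover cannot be approximated within any fixed factor below 2 under the Unique Games Conjecture, by a theorem of Khot and Regev. A recent preprint [13] establishes the same threshold assuming only P ≠ NP. Under either result and its assumption, the factor 2 is optimal for every pair of classes in case (b).

Theorem 9 uses parallel edges. For simple graphs the boundary is the same, but our reductions become nonuniform. Here $\tau_p$ is still defined through minors that may have parallel edges.

**Corollary 10.** *Let $\mathcal G$ be a class of simple graphs that contains every simple minor of its members. Then Theorem 9 holds for $\mathcal G$, with the hardness statements understood under nonuniform polynomial time reductions.*

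*Proof.* The algorithms are unchanged. Suppose $\tau_p$ is unbounded on $\mathcal G$. By Corollary 8, for every $k$ there are a connected $G\in\mathcal G$ and a forest $K\subseteq E(G)$ such that $G/K$ is a $p$-fold tree with $k$ bundles. As long as some edge of $K$ lies on no triangle, contract it. The graph remains simple and stays in $\mathcal G$.

The cycle space of $G$ has dimension $(p-1)k$, so at most $(p-1)k$ triangles span all the triangles over $GF(2)$. Every remaining edge of $K$ lies on one of these. Hence $G$ now has $O(k)$ edges.

Supply this graph as advice, and give the edges of $K$ cost zero and no conflicts. For nonnegative costs, the resulting instance is equivalent to the instance on $G/K$. Its conflict graph gains only isolated nodes, so the reductions of Theorem 9 apply. □

Finally, the exponents in Theorems 2 and 6 must grow with $k$ unless FPT = W[1]. We use the facts that stable set is W[1]-hard and dominating set is W[2]-hard when parameterized by solution size [3].

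**Theorem 11.** *The feasibility problem is W[1]-hard when parameterized by $\tau_2(G)$ or by $\tau_3(G)$, and W[2]-hard when parameterized by $\pi(\hat G)$.*

*Proof.* Let a graph $H$ and an integer $k$ be given. In both reductions, $G$ is a star whose edges are replaced by bundles.

For the first, use $k$ bundles, where bundle $i$ has an edge $(i,v)$ for each $v\in V(H)$. For $i\ne j$, let $(i,u)$ conflict with $(j,v)$ if $u=v$ or $uv\in E(H)$. The instance is feasible exactly when $H$ has a stable set of size $k$. Since $G$ has $k+1$ nodes, $\tau_3(G)\le\tau_2(G)\le k$.

For the second, use one bundle for each $u\in V(H)$. It has an edge $(i,v,u)$ for each $1\le i\le k$ and each $v$ equal or adjacent to $u$. Let $(i,v,u)$ conflict with $(i,v',u')$ whenever $v\ne v'$. A conflict free tree uses at most one node $v$ for each $i$, so the instance is feasible exactly when $H$ has a dominating set of size at most $k$. The conflict graph is a disjoint union of $k$ complete multipartite graphs, so $\pi(\hat G)\le k$. □

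## 5. Concluding remarks

We have classified MSTC for all minor-closed classes of underlying graphs and all hereditary classes of conflict graphs. The obstructions are induced copies of $kP_3$ in the conflict graph, and 2-fold or 3-fold stars and paths as minors of the underlying graph.

Theorem 6 holds over the rationals, but Lemma 7 uses finiteness of the field, so the classification for matroids over infinite fields remains open. Classes of underlying graphs that are not minor-closed, such as the complete graphs, are also outside the scope of Theorem 9. We have not tried to optimize the constants in the exponents.
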